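# The Limits of Consistent Wavelet Density Estimation from Rounded Data with Heteroscedastic Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng and Wang proved the mean $L^p$ consistency of a wavelet estimator under heteroscedastic severely ill-posed noise, using exact observations. We determine how far this result survives when each observation is rounded to a fixed grid. For symmetric stable errors of index $0<\alpha\le2$ with known scales, we give a necessary and sufficient condition on the scales for consistent estimation of every density in $L^p$ $(1\le p<\infty)$. The condition fails for homoscedastic errors. For scales tending to infinity, it is the Delaigle–Meister condition for exact data. When the scales are well spread over a compact subinterval of $(0,\infty)$, the minimax $L^p$ risk over a large ball of densities in $B^\beta_{p,\infty}$ with quadratic decay has order $(\ln n)^{-\beta/\max\{\alpha,2-\alpha\}}$. In that setting, the classical rate is attainable exactly when $\alpha\ge1$.

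**Key words:** Consistency, heteroscedastic error, lower bound, rounded data, wavelet.

## 1. Introduction

Density deconvolution with identically distributed errors is well understood, as regards both consistency [1] and optimal rates [2], [3]. In the heteroscedastic model,

$$Y_l=X_l+\varepsilon_l,\qquad l=1,2,\cdots,n,\tag{1.1}$$

all $X_l,\varepsilon_l$ are independent, the $X_l$ have an unknown density $f_X$, and each $\varepsilon_l$ has its own known density. Write $f^{\rm ft}(t)=\int f(x)e^{-\mathrm itx}dx$. We consider the symmetric stable errors

$$f_{\varepsilon_l}^{\rm ft}(t)=\exp\{-s_l|t|^\alpha\},\qquad s_l=c_0\sigma_l^\alpha>0,\quad 0<\alpha\le2.\tag{1.2}$$

Below, $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\sim B$ means $A\lesssim B\lesssim A$.

Zeng & Wang [4] assume only that $|f^{\rm ft}_{\varepsilon_l}(t)|\gtrsim\exp\{-s_l|t|^\alpha\}$. They make the wavelet estimator practical by keeping finitely many coefficients, and show that $E\|\hat f_n-f_X\|_p\to0$. Their proof needs a tail bound on $f_X$ and $w_n:=\sum_{l\le n}\exp\{-c_0\sigma_l^{2\alpha}\}\to\infty$. For (1.2) with $\alpha\ge1$, Delaigle & Meister [5, Theorem 3.3] showed that $L^2$ consistency is possible if and only if

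$$\sum_l e^{-Ts_l}=\infty\quad\text{for every }T>0.\tag{1.3}$$

Both papers use the exact values of $Y_l$, whereas an instrument reports a fixed number of digits. We therefore observe only

$$Z_l=\lfloor Y_l+1/2\rfloor .$$

A grid of any fixed mesh $\Delta$ reduces to this one on replacing $\sigma_l$ by $\sigma_l/\Delta$.

To state the answer, call a function on $(0,\infty)$ a *gauge* if it has the form

$$G(s)=e^{-Ts-\tau/s}\prod_i\frac{|s-a_i|}{s+a_i}.$$

Here $T,\tau>0$, and $(a_i)$ is an empty, finite or infinite list of positive numbers, repetitions allowed, with $\sum a_i<\infty$. **When $\alpha=2$ we also require $\tau<1/4$.** Theorem 3.1 shows that every density can be estimated consistently from rounded data if and only if

$$\sum_l G(s_l)^2=\infty\quad\text{for every gauge }G.\tag{1.4}$$

No tail condition on $f_X$ and no regularity of $(s_l)$ is assumed. The three factors of $G$ describe three ways to fail: the scales may grow too fast, shrink too fast, or vary too little. Corollary 3.2 gives the following examples.

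**Example 1.1.** Let $\varepsilon_l$ be $N(0,\sigma_l^2)$, so that $s_l=\sigma_l^2/2$. If $\sigma_l=c/\sqrt{\ln(l+1)}$, consistency is possible exactly when $c$ is at least the mesh of the grid.

**Example 1.2.** Let $\varepsilon_l$ be Cauchy with scale $\sigma_l=s_l$. Consistency is impossible for $\sigma_l=1$ and for $\sigma_l=1+1/l$. It is possible for $\sigma_l=1+1/\ln(l+1)$ and for $\sigma_l=\sqrt{\ln(l+1)}$.

Theorem 3.3 finds the minimax rate for scales spread over an interval. The exponent $\alpha$ in the classical rate $(\ln n)^{-\beta/\alpha}$ of [2], [3], [5] is replaced by

$$\alpha^*:=\max\{\alpha,2-\alpha\}.$$

The closest work outside statistics concerns sampling a diffusion on a lattice. The idea that several diffusion times separate aliased frequencies appears in Lu & Vetterli [6] and Aldroubi et al. [7]; see also [8]. These papers study stable recovery of band-limited signals from an interval of times. Choulli [9] gives stability estimates for the coefficients of a Dirichlet series. Our densities are not band-limited, and each scale supplies a single random integer. Our estimator uses the duality between linear estimators and moduli of continuity, as in [10], [11]. Other borrowed ideas are credited where they are used.

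## 2. Wavelet Estimator and Lemmas

This section defines the estimator, proves the lemmas for its risk, and then constructs the perturbations needed for the lower bounds.

Let $\varphi$ be Meyer's scaling function, a real Schwartz function with $\operatorname{supp}\varphi^{\rm ft}\subseteq[-4\pi/3,4\pi/3]$. For $j\ge1$ put $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$, $\alpha_{jk}=\int f\varphi_{jk}$, $K_j=2^{j^2}$ and

$$P_jf=\sum_k\alpha_{jk}\varphi_{jk},\qquad P_j^Ff=\sum_{|k|\le K_j}\alpha_{jk}\varphi_{jk}.$$

Let $f_0(x)=1/(\pi(1+x^2))$. For $1\le p<\infty$, $\beta>0$ and $C_*>\max\{1,\|f_0\|_{B^\beta_{p,\infty}}\}$, let $\mathcal F$ be the set of densities with Besov norm $\|f\|_{B^\beta_{p,\infty}}\le C_*$ and $(1+x^2)f(x)\le C_*$.

**Lemma 2.1.** *For $f\in L^p$, $\|P^F_jf-f\|_p\to0$. Uniformly over $\mathcal F$, $\|P_j^Ff-f\|_p\lesssim2^{-j\beta}$.*

**Proof.** Both assertions are standard for $P_j$, and $\|\sum\lambda_k\varphi_{jk}\|_p\sim2^{j(1/2-1/p)}\|\lambda\|_{l^p}$ [12]. Hence the $P_j^F$ are uniformly bounded on $L^p$.

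The sum $\sum_{|k|>K_j}|\varphi(2^jx-k)|$ is bounded, and is $O(1/K_j)$ for $|2^jx|\le K_j/2$. Thus $|f(x)|\lesssim(1+x^2)^{-1}$ implies $\|P_jf-P_j^Ff\|_p\lesssim4^j/K_j$. This gives the second assertion. The first follows because such functions are dense in $L^p$. □

The functions $q_{lm}(x)=P(\lfloor x+\varepsilon_l+1/2\rfloor=m)$ belong to $C_0(\mathbb R)$. For real $g\in C_0(\mathbb R)$ define

$$\omega_n(g)=\inf_b\max\Big\{\Big\|g-\sum_{l\le n}\sum_{m\in\mathbb Z}b_{lm}q_{lm}\Big\|_\infty,\ \|b\|_{l^2}\Big\},$$

where $b$ runs over finitely supported real arrays. Since $\|g\|_\infty\le(1+\sqrt n)\omega_n(g)$, the infimum is positive for $g=\varphi_{jk}$. Choose $b^{jk}$ attaining it within a factor $2$, and set

$$\hat\alpha_{jk}=\sum_{l=1}^nb^{jk}_{l,Z_l},\qquad\hat f_{n,j}=\sum_{|k|\le K_j}\hat\alpha_{jk}\varphi_{jk}.\tag{2.1}$$

Write $t_k=t+2\pi k$ and $u(t)=2\sin(t/2)/t$. Our main objects are the Dirichlet series

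$$D(s)=\sum_{k\in\mathbb Z}\gamma_ke^{-s|t_k|^\alpha}.\tag{2.2}$$

For a finite signed measure $\nu$ with total variation $\|\nu\|$, let $D_\nu(t,s)$ be (2.2) with $\gamma_k=\nu^{\rm ft}(t_k)u(t_k)$. Fourier inversion gives

$$\int q_{lm}\,d\nu=\frac1{2\pi}\int_{-\pi}^\pi D_\nu(t,s_l)e^{\mathrm imt}dt.\tag{2.3}$$

By Parseval's identity,

$$N_n(\nu)^2:=\sum_{l\le n}\sum_m\Big(\int q_{lm}d\nu\Big)^2=\frac1{2\pi}\int_{-\pi}^\pi\sum_{l\le n}|D_\nu(t,s_l)|^2dt.\tag{2.4}$$

**Lemma 2.2.** *One has $\omega_n(g)\le\sup\{\int g\,d\nu:\|\nu\|\le1,\ N_n(\nu)\le1\}$. Moreover, uniformly over all densities,*

$$E\|\hat f_{n,j}-P_j^Ff_X\|_p\lesssim\Omega_n(j):=2^{j/2}\sum_{|k|\le K_j}\omega_n(\varphi_{jk}).$$

**Proof.** Let $\delta$ exceed the supremum. Suppose that $g$ is outside the closure in $C_0(\mathbb R)$ of the convex set

$$\Big\{h+\sum b_{lm}q_{lm}:\ \|h\|_\infty\le\delta,\ \|b\|_{l^2}\le\delta\Big\}.$$

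The Hahn–Banach theorem gives $\nu$ with $\int g\,d\nu>\delta(\|\nu\|+N_n(\nu))$, contrary to the choice of $\delta$. So $\omega_n(g)\le\delta$.

Next, $E\hat\alpha_{jk}=\int f_X\sum b^{jk}_{lm}q_{lm}$ and $\operatorname{Var}\hat\alpha_{jk}\le\|b^{jk}\|_{l^2}^2$. Hence $E|\hat\alpha_{jk}-\alpha_{jk}|\le4\omega_n(\varphi_{jk})$. The triangle inequality finishes the proof. □

Put $\xi_k=|t_k|^{\alpha/2}$. The Fourier transform of the normal density yields, for $\operatorname{Re}z>0$,

$$D(1/z)=\sqrt{z/\pi}\int_0^\infty g(x)e^{-zx^2/4}dx,\qquad g(x)=\sum_k\gamma_k\cos(\xi_kx).\tag{2.5}$$

This holds for $\gamma\in l^1$, and also for $\gamma\in l^2$ when $\alpha=2$. For $\alpha=2$ and $t\notin\pi\mathbb Z$,

$$\gamma\mapsto g|_{(0,1)}\ \text{ is an isomorphism of }l^2\text{ onto }L^2(0,1).\tag{2.6}$$

Indeed, $h(x)=\sum\gamma_ke^{\mathrm it_kx}$ satisfies $2g(x)=h(x)+e^{-\mathrm it}h(1-x)$. This relation is inverted by $(1-e^{-2\mathrm it})h(x)=2g(x)-2e^{-\mathrm it}g(1-x)$.

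**Lemma 2.3.** *Let $t\notin\pi\mathbb Z$, $|\gamma_k|\lesssim(1+|k|)^{-1}$ and $\gamma\ne0$. Then $|D|\gtrsim G$ on $(0,\infty)$ for some gauge $G$.*

**Proof.** The exponents $|t_k|^\alpha$ are distinct, so one term of $D$ dominates at infinity. Thus there are $T,R>0$ with $|D(s)|\ge e^{-Ts}$ for $s\ge R$.

Put $z_0=1/(2R)$. On $\operatorname{Re}z>z_0$ we have $\operatorname{Re}(1/z)\ge z_0/|z|^2$, so $F(z)=z^{-2/\alpha}D(1/z)$ is bounded and analytic there. Its canonical factorization [13, Chapter VI] reads

$$F(z_0+\zeta)=e^{-\tau_0\zeta}B(\zeta)F_1(\zeta).$$

Here $\tau_0\ge0$, and $B$ is a Blaschke product whose zeros satisfy $\sum\operatorname{Re}\zeta/(1+|\zeta|^2)<\infty$. The function $F_1$ is bounded and zero-free, and $\ln|F_1|$ is the Poisson integral of a measure on the imaginary axis. In particular, $\ln|F_1(x)|=o(x)$ as $x\to+\infty$.

Let $s\le R$, so that $x=1/s-z_0\ge z_0$. For a zero with $|\zeta|\le z_0/8$ or $\operatorname{Re}\zeta\le|\zeta|/4$,

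$$1-\Big|\frac{x-\zeta}{x+\bar\zeta}\Big|^2\le\frac{4x\operatorname{Re}\zeta}{x^2+|\zeta|^2}\le\frac12 .$$

The contribution of these zeros to $\ln|B(x)|$ is locally bounded, and is $o(x)$ by dominated convergence.

The remaining zeros $\zeta_i$ satisfy $\sum1/|\zeta_i|<\infty$. With $a_i=1/(z_0+|\zeta_i|)$,

$$\Big|\frac{x-\zeta_i}{x+\bar\zeta_i}\Big|\ge\frac{|x-|\zeta_i||}{x+|\zeta_i|}\ge\frac{|s-a_i|}{s+a_i}.$$

Therefore $|D|\gtrsim G$ with any $\tau>\tau_0$.

It remains to check that $\tau_0<1/4$ when $\alpha=2$. The integral in (2.5) is the Laplace transform of $g(2\sqrt y)/\sqrt y$, and it is $O(|z|^{1/2}e^{-\tau_0\operatorname{Re}z})$ on $\operatorname{Re}z>z_0$. By the Paley–Wiener theorem, $g=0$ a.e. on $(0,2\sqrt{\tau_0})$. Since $\gamma\neq0$, (2.6) forces $\tau_0<1/4$. □

For a polynomial $Q$, write $\|Q\|=\max_{[0,1]}|Q|$. If $\deg Q\le N$, then $Q(\sin^2\theta)$ is a trigonometric polynomial of degree at most $2N$. Its modulus is at most $\|Q\|e^{2N|\operatorname{Im}\theta|}$, and $|\operatorname{Im}\theta|\le|\sin\theta|$. Hence

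$$|Q(v)|\le\|Q\|\exp\{2N|v|^{1/2}\},\qquad v\in\mathbb C.\tag{2.7}$$

**Lemma 2.4.** *Let $0<s_-<s_+$. There are $\epsilon,C>0$ such that the following holds for all large integers $r$. If $|t|\le\pi$, $\rho=\operatorname{dist}(t,\pi\mathbb Z)$, $\sup_k|\gamma_k|\le1$ and $|t_{k_0}|\le\epsilon r$, then*

$$\rho^2|\gamma_{k_0}|\le e^{-2r}+\exp\{Cr^{\alpha^*}\}\sup_{[s_-,s_+]}|D|.$$

**Proof.** Put $\Lambda=(2r+1)\pi$. For $M\ge\Lambda^\alpha$, to be chosen below, set $V=\Lambda^\alpha/M$ and $v_k=1-e^{-|t_k|^\alpha/M}$. Then $v_k\le V$ for $|k|\le r$, and $v_k\ge V/2$ for $|k|>r$. For $|k|\le r$, concavity of $x^{\alpha/2}$ gives

$$|v_k-v_{k_0}|\ge\frac{\alpha V}{2e\Lambda^2}|t_k^2-t_{k_0}^2|=\frac{2\pi^2\alpha V}{e\Lambda^2}\,|k-k_0|\,|k+k_0+t/\pi|.$$

Let $\prod'$ run over $|k|\le r$, $k\ne k_0$. We have $\prod'|k-k_0|\ge(r!)^2$ and $\prod'|k+k_0+t/\pi|\ge(\rho/\pi)^2((r-1)!)^2$. So

$$\prod{}'|v_k-v_{k_0}|\ge\rho^2(c_1V)^{2r}$$

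with $c_1=c_1(\alpha)\in(0,1)$.

Take $A=6e/c_1$, $\epsilon=(4A)^{-1/\alpha}$ and $d=\lceil\sqrt{A/V}\rceil$. Define the Fejér polynomial $\Phi$, of degree $d-1$, by $\Phi(\sin^2\theta)=(\sin d\theta/(d\sin\theta))^2$. On $(0,1]$ it satisfies $0\le\Phi(v)\le\min\{1,1/(d^2v)\}$, and $\Phi(v)\ge1/3$ if $d^2v\le1$. Note that $d^2v_{k_0}\le4A\epsilon^\alpha=1$. Thus $Q(v)=\Phi(v)^{2r}\prod'(v-v_k)$ satisfies

$$\|Q\|\le1,\qquad|Q(v_{k_0})|\ge\rho^2(c_1V/3)^{2r},\qquad|Q(v_k)|\le(2V/A)^{2r}\quad(|k|>r).$$

Its degree is $2rd\le4r\sqrt{AM/\Lambda^\alpha}$. If $M$ is a large constant multiple of $r^{\alpha^*}$, then both $M\ge\Lambda^\alpha$ and $2rd\le(s_+-s_-)M$ hold.

Write $Q(1-w)=\sum_iQ_iw^i$. By (2.7) and Cauchy's estimate on $|w|=2$, $\sum|Q_i|\le2e^{8rd}$. Also,

$$\sum_k\gamma_ke^{-s_-|t_k|^\alpha}Q(v_k)=\sum_{i=0}^{2rd}Q_iD(s_-+i/M).$$

Only $k=k_0$ and $|k|>r$ contribute on the left. For $|k|>r$ we have $|t_{k_0}|^\alpha\le|t_k|^\alpha/4$, so $\sum_{|k|>r}e^{-s_-|t_k|^\alpha}\le e^{-s_-|t_{k_0}|^\alpha}$ for large $r$.

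Now divide by $e^{-s_-|t_{k_0}|^\alpha}(c_1V/3)^{2r}$. The terms with $|k|>r$ total at most $e^{-2r}$. Since $V^{-2r}\le d^{4r}\le e^{4rd}$, the right side is at most $e^{O(M)}\sup_{[s_-,s_+]}|D|$. □

We turn to the lower bounds. Let $\gamma_k\in C_c^\infty(1,2)$ satisfy

$$\|\gamma\|_*:=\sum_k(1+|k|)\int|\gamma_k''(t)|\,dt<\infty .$$

Define $\psi=\psi_\gamma$ by $\psi^{\rm ft}(t_k)=\overline{\psi^{\rm ft}(-t_k)}=\gamma_k(t)/u(t_k)$ for $t\in(1,2)$, and $\psi^{\rm ft}=0$ elsewhere. The $L^1$ norms of $\psi^{\rm ft}$ and $(\psi^{\rm ft})''$ are $O(\|\gamma\|_*)$. Hence $\psi$ is real and continuous, $\int\psi=0$, and

$$|\psi_\gamma|\lesssim\|\gamma\|_*f_0.\tag{2.8}$$

For $t\in(1,2)$, $D_\psi(t,s)$ is (2.2) with coefficients $\gamma_k(t)$, and $D_\psi(-t,s)$ is its conjugate. For the other $t\in[-\pi,\pi]$ it vanishes. Put

$$H_\psi(s)=\sup_t\big(|D_\psi(t,s)|+|\partial_tD_\psi(t,s)|\big).$$

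**Lemma 2.5.** *Suppose $|\psi|\le f_0$, and let $f_1=f_0+\psi$. Every estimator $\tilde f$ based on $Z_1,\cdots,Z_n$ satisfies, with $C=C(\alpha)$,*

$$\max_{i=0,1}E_{f_i}\|\tilde f-f_i\|_p\ge\frac{\|\psi\|_p}4\exp\Big\{-C\sum_{l\le n}(1+s_l)^{2/\alpha}H_\psi(s_l)^2\Big\}.$$

**Proof.** The probability $P(|\varepsilon_l|\le s_l^{1/\alpha})$ is a positive constant. Hence $P_{f_0}(Z_l=m)\gtrsim(1+s_l)^{-2/\alpha}(1+m^2)^{-1}$. By (2.3) and Parseval's identity, the chi-square divergence between the two laws of $Z_l$ satisfies $\chi_l^2\lesssim(1+s_l)^{2/\alpha}H_\psi(s_l)^2$.

The sum of the two risks is at least $\|\psi\|_p\int\min(dP_{f_0},dP_{f_1})$. The last integral is at least $\frac12\exp\{-\sum\chi_l^2\}$ by [14, Lemmas 2.6 and 2.7]. □

The next lemma is the converse of Lemma 2.3.

**Lemma 2.6.** *For every gauge $G$ there is $\psi=\psi_\gamma\ne0$ with $H_\psi(s)\lesssim e^{-s}G(s)$ for all $s>0$.*

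**Proof.** Choose $R\ge1$ with $R\ge2a_i$ for all $i$. Put $z_0=1/(2R)$ and $\zeta_i=1/a_i-z_0>0$, so that $\sum1/\zeta_i<\infty$. Let $\mathcal M\subset L^2(0,\infty)$ be the closed span of the functions $y^me^{-\zeta_iy}$, where $m\ge0$ is less than the multiplicity of $\zeta_i$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$.

*Step 1: for $\eta>0$, the restriction $\mathcal M\to L^2(\eta,\infty)$ is compact.* This is a form of the Clarkson–Erdős–Schwartz theorem [15]. We include a proof that allows multiplicities.

We may assume that the list is infinite. Discard the finitely many $\zeta_i\le\Lambda$, and put $\kappa=(2\sum_{\zeta_i>\Lambda}1/\zeta_i)^{-1}$. A finite combination $h$ of the remaining functions has Laplace transform $Q(\zeta)/\prod(\zeta+\zeta_i)$, a proper rational function. The function $Q(\zeta)/\prod(\zeta-\zeta_i)$ lies in the Hardy space $H^2$ of the left half-plane and has the same modulus on the imaginary axis.

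Since $\kappa\le\zeta_i/2$, on $\operatorname{Re}\zeta=-\kappa$ the ratio of the first function to the second has modulus at most $\prod(\zeta_i+\kappa)/(\zeta_i-\kappa)\le e^2$. Plancherel's theorem gives $\|e^{\kappa y}h\|_2\le e^2\|h\|_2$. So the restriction has norm at most $e^{2-\kappa\eta}$ on a closed subspace of finite codimension. As $\Lambda\to\infty$ we have $\kappa\to\infty$, and compactness follows.

*Step 2: a family of operators.* Let $L_0=2\sqrt\tau$. Put $L=1$ if $\alpha=2$, and $L=L_0+1$ otherwise. In both cases we can fix $L_1\in(L_0,L)$.

If $\alpha=2$, let $\mathcal K=\mathbb Z$. Otherwise let $\mathcal K$ consist of the integers $k_m=\lfloor(\pi m/L)^{2/\alpha}/(2\pi)\rfloor$ for all large $m$. Then $\xi_{k_m}-\pi m/L\to0$, uniformly for $t\in(1,2)$. The operator

$$S_t:l^2(\mathcal K)\to L^2(0,L),\qquad S_td=\sum d_k\cos(\xi_kx),$$

is Fredholm. For $\alpha=2$ this is (2.6). For $\alpha<2$, expand each cosine in powers of $\xi_{k_m}-\pi m/L$. This writes $S_t$ as $d\mapsto\sum d_{k_m}\cos(\pi mx/L)$ plus a norm-convergent series of compact operators.

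Fix an even integer $r>2/\alpha+1$, and define

$$g(x)=\sum_{k\in\mathcal K} d_k\xi_k^{-r}\cos(\xi_kx),\qquad (W_td)(y)=e^{-z_0y}\frac{d^r}{dy^r}\,\frac{g(2\sqrt{y+\tau})}{\sqrt{y+\tau}}\quad(y>0),$$

$$A_td=\big(g|_{(0,L_0)},\ \Pi W_td\big)\in W^{r,2}(0,L_0)\oplus\mathcal M,$$

where $W^{r,2}$ is the Sobolev space.

The frequencies $\xi_k$, $k\in\mathcal K$, are uniformly separated. Hence $\sum d_ke^{\pm\mathrm i\xi_kx}$ has $L^2$ norm $O(\|d\|_{l^2})$ on every unit interval [16, Chapter 2]. Each differentiation in $t$ introduces only bounded multipliers and a factor $x$, which the weight $e^{-z_0y}$ absorbs. So $W_t:l^2\to L^2(0,\infty)$ and $A_t$ are bounded, and are $C^\infty$ in $t$ in operator norm.

*Step 3: $A_t$ has an infinite-dimensional kernel and a closed range of finite codimension.* This pair of properties is preserved by compact perturbations [17, Theorem IV.5.26]. It is also preserved by composition with Fredholm operators.

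Identify $W^{r,2}(0,L_0)$ with $\mathbb C^r\oplus L^2(0,L_0)$ through the initial values and the $r$-th derivative. Terms containing $g^{(i)}$ with $i<r$ are compact, since they factor through $d_k\mapsto d_k/\xi_k$. With $\eta=L_1^2/4-\tau$, the operator $\Pi1_{(\eta,\infty)}$ is compact by Step 1. Thus $A_t$ differs by a compact operator from $\pm AS_t$, where

$$Ah=\Big(0,\ h|_{(0,L_0)},\ \Pi\big[1_{(0,\eta)}e^{-z_0y}(y+\tau)^{-(r+1)/2}h(2\sqrt{y+\tau})\big]\Big).$$

The expression in square brackets depends only on $h|_{(L_0,L_1)}$, and ranges over all of $L^2(0,\eta)$. On $\mathcal M$, the operator $\Pi1_{(0,\eta)}$ is the identity minus a compact operator. So $A$ has a closed range of finite codimension. Its kernel contains $L^2(L_1,L)$, which proves Step 3.

*Step 4: a smooth curve in the kernels.* Restrict $A_t$ to those $d$ with $d_k=0$ whenever $\inf_{1<t<2}|t_k|^\alpha\le T+2$. These are finitely many conditions, so Step 3 remains valid.

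Choose $t^*$ minimizing the codimension of $\operatorname{ran}A_t$, and let $\Gamma$ be the orthogonal projection onto $\operatorname{ran}A_{t^*}$. For $t$ near $t^*$, the operator $U_t=\Gamma A_t$ maps onto $\operatorname{ran}A_{t^*}$. Hence $\operatorname{ran}A_t+\ker\Gamma$ is the whole target space. By minimality this sum is direct, and so $\ker A_t=\ker U_t$.

The projection $I-U_t^*(U_tU_t^*)^{-1}U_t$ onto this kernel is smooth in $t$. Apply it to a nonzero vector of $\ker A_{t^*}$ and multiply by a cutoff in $t$. We obtain a nonzero $d\in C_c^\infty((1,2),l^2)$ with $A_td(t)=0$.

Put $\gamma_k(t)=d_k(t)\xi_k^{-r}$ for $k\in\mathcal K$, and $\gamma_k=0$ otherwise. The choice of $r$ gives $\sum_{\mathcal K}(1+|k|)^{2-\alpha r}<\infty$. So $\|\gamma\|_*<\infty$ by the Cauchy–Schwarz inequality.

*Step 5: the bound.* Let $s\le R$, $z=1/s$ and $x=z-z_0\ge z_0$. Since $g=0$ on $(0,L_0)$, formula (2.5) and $r$ integrations by parts give

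$$D_\psi(t,s)=\pi^{-1/2}z^{1/2-r}e^{-\tau z}\int_0^\infty(W_td(t))(y)\,e^{-xy}dy.$$

Both $W_td(t)$ and its $t$-derivative are bounded in $L^2$ and orthogonal to $\mathcal M$. Their Laplace transforms are therefore bounded in $H^2$ and vanish at the $\zeta_i$, with multiplicity. Dividing out the Blaschke product bounds them at $x$ by a constant times

$$\prod_i\frac{|x-\zeta_i|}{x+\zeta_i}=\prod_i\frac{|s-a_i|}{s+a_i}\Big(1+\frac{2z_0}{x+\zeta_i}\Big)\lesssim\prod_i\frac{|s-a_i|}{s+a_i}.$$

This proves the lemma for $s\le R$. For $s\ge R$, all exponents present exceed $T+2$, so $H_\psi(s)\lesssim se^{-(T+2)s}$. On the same range $G(s)\gtrsim e^{-Ts}$. □

**Lemma 2.7.** *Let $0<s_-<s_+$. There is $c>0$ such that, for all large integers $r$, some $\psi=\psi_\gamma$ satisfies*

$$|\psi|\lesssim f_0,\qquad\|\psi\|_p\gtrsim1,\qquad\|\psi\|_{B^\beta_{p,\infty}}\lesssim r^\beta,\qquad\sup_{[s_-,s_+]}H_\psi\le\exp\{-cr^{\alpha^*}\}.$$

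**Proof.** With $y=\cos^2\pi x$, put

$$\Theta(x)=\sum_{i=r}^{2r}\binom{2r}iy^i(1-y)^{2r-i}=\sum_{|k|\le2r}\Theta_ke^{2\pi\mathrm ikx}.$$

This is a binomial tail probability. So $0\le\Theta\le1$, and $\Theta\ge1/2$ on $[-1/4,1/4]$.

Fix an integer $A\ge42e\cdot33^3$ and a nonzero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$. Let $\gamma^0_k(t)=\chi(t)\Theta_{k-Ar}\,u(t_k)$. If $h^{\rm ft}=\chi$, then

$$\psi_{\gamma^0}(x)=2\Theta(x)\operatorname{Re}\big(h(x)e^{2\pi\mathrm iArx}\big).$$

This function has the first two properties. It has the third by Bernstein's inequality: a function with spectrum in $[-\Lambda,\Lambda]$, $\Lambda\ge1$, has Besov norm at most $O(\Lambda^\beta)$ times its $L^p$ norm.

The frequencies $t_k$ that occur lie in $[3Ar,10Ar]$. Hence $H_{\psi_{\gamma^0}}\le r^{O(1)}e^{-s_-r^\alpha}$ on $[s_-,s_+]$, which settles the case $\alpha\ge1$.

For $\alpha<1$ we add an exponentially small correction. Put

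$$\epsilon=\frac1{44A}<10^{-6},\quad M=\lfloor\epsilon r^{2-\alpha}\rfloor,\quad v(\xi)=1-e^{-\xi^\alpha/M},\quad k^*=\lceil M^{2/\alpha}\rceil .$$

Let $Q$ be any real polynomial of degree at most $M$, and let $t\in(1,2)$.

*Step 1: a sampling inequality of Coppersmith–Rivlin type* [18]. We claim that

$$\|Q\|\le33^r\max_{0\le k\le k^*}|Q(v(t_k))|.\tag{2.9}$$

Define $\theta(\xi)\in(0,\pi/2)$ by $\sin^2\theta=v(\xi)$. Then $\theta^2\le\xi^\alpha/M\le\tan^2\theta$ and $\theta'=\alpha\xi^{\alpha-1}/(2M\tan\theta)$. So $0<\theta'\le\sqrt\epsilon/M$ for $\xi\ge r$.

Put $\delta=1/(100M)$. The nodes $\theta(t_k)$, $r\le k\le k^*$, have gaps at most $\delta$. The first is at most $3r\sqrt\epsilon/M\le r\delta$. The last is within $2e^{-M/2}\le\delta$ of $\pi/2$. Also $r\delta\to0$. Hence within distance $3r\delta$ of any point of $[0,\pi/2]$ there are $r$ nodes that are at least $\delta$ apart.

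Interpolate $Q(\sin^2\theta)$ at such nodes near a point where its modulus equals $\|Q\|$. By Bernstein's inequality, the remainder there is at most

$$\frac{(2M)^r(3r\delta)^r}{r!}\|Q\|\le\frac{\|Q\|}2.$$

The moduli of the Lagrange basis polynomials at that point sum to at most $(6r)^{r-1}/(r-1)!\le(6e)^r$. This proves (2.9).

*Step 2: $\gamma^0$ nearly annihilates polynomials.* Let $J_t(Q)=\sum_k\gamma^0_k(t)Q(v(t_k))$ and $F(\xi)=Q(v(\xi))/\xi$. Then

$$J_t(Q)=2\chi(t)\sin(t/2)\sum_k(-1)^k\Theta_{k-Ar}F(t_k).$$

The Fourier coefficients of $y^r$ are $4^{-r}\binom{2r}i$, and those of $\Theta/y^r$ have $l^1$ norm at most $4^r$. So the last sum is a combination, of total weight at most $1$, of $2r$-th differences of $F$ with step $2\pi$.

On discs of radius $Ar$ centered in $[3Ar,10Ar]$, we have $|v(\xi)|\le(11Ar)^\alpha/M$. There (2.7) gives $|F|\le e^{2r\sqrt{11A\epsilon}}\|Q\|=e^r\|Q\|$. By Cauchy's estimate, $|F^{(2r+i)}|\le(4/A)^{2r}e^r\|Q\|$ on $[3Ar,10Ar]$ for $i=0,1,2$. Since $8\pi\sqrt e<42$,

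$$|\partial_t^iJ_t(Q)|\lesssim(42/A)^{2r}\|Q\|,\qquad i=0,1,2.\tag{2.10}$$

*Step 3: exact annihilation.* Let $T_0,\cdots,T_M$ be the Chebyshev polynomials of $[0,1]$. Let $U$ be the matrix with entries $T_i(v(t_k))$, with rows $0\le k\le k^*$ and columns $0\le i\le M$. The Chebyshev coefficients of $Q$ have $l^2$ norm at most $\sqrt2\|Q\|$. So (2.9) gives $\|(U^\top U)^{-1}\|\le2\cdot33^{2r}$. By Markov's inequality, $U$ and its first two $t$-derivatives have norm $r^{O(1)}$. Put

$$\gamma^1(t)=-U(U^\top U)^{-1}\big(J_t(T_i)\big)_{0\le i\le M},\qquad\gamma=\gamma^0+\gamma^1.$$

Differentiating twice and using (2.10), we find

$$\|\gamma^1\|_*\le r^{O(1)}33^{6r}(42/A)^{2r}\le r^{O(1)}e^{-2r}.$$

The spectrum of $\psi_{\gamma^1}$ has radius $r^{O(1)}$. By (2.8) and Bernstein's inequality, $\psi=\psi_\gamma$ keeps the first three properties.

By construction, $\sum_k\gamma_k(t)Q(v(t_k))=0$ for all $t$ and $Q$. Taking $Q=(1-v)^i$ shows that $D_\psi$ and $\partial_tD_\psi$ vanish at $s=i/M$ for $1\le i\le M$. Both are bounded by $r^{O(1)}|1+s|$ on $\operatorname{Re}s>0$. Dividing out these zeros gives, for $s\in[s_-,s_+]$,

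$$H_\psi(s)\le r^{O(1)}\prod_{i=1}^M\frac{|s-i/M|}{s+i/M}.$$

The factors with $i\ge M/2$ are bounded by a constant less than $1$. Since $M\sim r^{2-\alpha}$, the fourth property follows. □

## 3. Main Results

Throughout this section the errors satisfy (1.2), with $\alpha$ and $(s_l)$ known, and estimators use only $Z_1,\cdots,Z_n$.

**Theorem 3.1.**

*(a) If (1.4) holds, there is a deterministic sequence $j_n$ such that the estimator (2.1) satisfies*

$$\lim_{n\to\infty}E\|\hat f_{n,j_n}-f_X\|_p=0$$

*for every $1\le p<\infty$ and every density $f_X\in L^p(\mathbb R)$.*

*(b) If (1.4) fails, there are continuous densities $f_0,f_1\le(1+x^2)^{-1}$ such that, for every $1\le p<\infty$,*

$$\inf_n\ \inf_{\tilde f_n}\ \max_{i=0,1}E_{f_i}\|\tilde f_n-f_i\|_p>0.$$

**Proof.** (a) We first show that $\omega_n(g)\to0$ for each $g\in C_0(\mathbb R)$. The sequence is nonincreasing. If its limit is positive, Lemma 2.2 gives $\delta>0$ and measures $\nu_n$ with

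$$\|\nu_n\|\le1,\qquad N_n(\nu_n)\le1,\qquad\int g\,d\nu_n\ge\delta.$$

A subsequence converges weak-star to some $\nu\ne0$. Since $q_{lm}\in C_0(\mathbb R)$, Fatou's lemma gives $N_n(\nu)\le1$ for every $n$. By (2.4), $\sum_l|D_\nu(t,s_l)|^2<\infty$ for almost every $t$. Lemma 2.3 and (1.4) then force $\nu^{\rm ft}(t_k)u(t_k)=0$ for all $k$ and almost every $t$. Hence $\nu=0$, a contradiction.

Thus $\Omega_n(j)\to0$ for each fixed $j$. Let $j_n$ be the largest $j\le n$ with $\Omega_n(j)\le1/j$, or $1$ if there is none. Then $j_n\to\infty$, and Lemmas 2.1 and 2.2 give the result.

(b) Take a gauge with $\sum G(s_l)^2<\infty$, and take $\psi$ from Lemma 2.6. By (2.8) we can rescale $\psi$ so that $|\psi|\le f_0$. Then

$$\sum_l(1+s_l)^{2/\alpha}H_\psi(s_l)^2\lesssim\sum_lG(s_l)^2<\infty,$$

and Lemma 2.5 applies. □

**Corollary 3.2.**

1. *If $s_l\to\infty$, then (1.4) is equivalent to (1.3).*
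2. *If $s_l\to s\in(0,\infty)$, then (1.4) holds if and only if $\sum_l|s_l-s|^m=\infty$ for every $m\ge1$.*
3. *If every value of $(s_l)$ occurs infinitely often, then (1.4) holds if and only if the distinct values have infinite sum.*
4. *If $s_l=\kappa/\ln(l+1)$, then (1.4) holds if and only if $\alpha=2$ and $\kappa\ge1/2$.*

**Proof.** For 1, note that $G(s)e^{Ts}\to1$ as $s\to\infty$. For 2, a gauge is comparable near $s$ to $|\cdot-s|^m$, where $m\ge0$ is the multiplicity of $s$ in $(a_i)$. For 3, the series is finite exactly when $G$ vanishes at every value.

For 4, we have $e^{-2\tau/s_l}=(l+1)^{-2\tau/\kappa}$. This is summable for some admissible $\tau$ unless $\alpha=2$ and $\kappa\ge1/2$. In the remaining case, every gauge has $2\tau<\kappa$. Put $B(z)=\prod(1-a_iz)/(1+a_iz)$. As $x\to\infty$,

$$\int_x^{2x}-\ln|B(z)|\,dz\lesssim x\sum_i\min\{1,a_ix\}=o(x^2).$$

So $|B(z)|=e^{-o(z)}$ along a sequence $z\to\infty$. By Cauchy's estimate, $|B'|\le1$ on $[1,\infty)$. Hence $|B|\ge e^{-o(z)}$ on an interval of length $e^{-o(z)}$ around each such $z$.

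This interval contains $e^{(\kappa-o(1))z}$ of the points $1/s_l$. They contribute $e^{(\kappa-2\tau-o(1))z}\to\infty$ to the series in (1.4). □

For the rate of convergence we assume that the scales are spread over an interval.

**(S)** All $s_l$ lie in $[s_-,s_+]$, where $0<s_-<s_+<\infty$. For some $\mu>0$ and all large $n$, each subinterval of length $n^{-\mu}$ contains $s_l$ for at least $n^\mu$ indices $l\le n$.

For instance, (S) holds almost surely with $\mu=1/3$ if the $s_l$ are drawn independently from a density on $[s_-,s_+]$ that is bounded away from zero.

**Theorem 3.3.** *Let $0<\alpha\le2$, $1\le p<\infty$ and $\beta>0$. Under (S),*

$$\inf_{\tilde f_n}\sup_{f_X\in\mathcal F}E\|\tilde f_n-f_X\|_p\sim(\ln n)^{-\beta/\max\{\alpha,\,2-\alpha\}}.$$

*The estimator (2.1) attains this rate with a level $j$ that depends on neither $\beta$ nor $p$.*

**Proof.** For the lower bound, take $\psi$ from Lemma 2.7 with $r=\lceil(c^{-1}\ln n)^{1/\alpha^*}\rceil$. Then $\sum_{l\le n}H_\psi(s_l)^2\le1/n$. For a small constant $\kappa>0$, we have $|\kappa r^{-\beta}\psi|\le f_0$ and $f_0+\kappa r^{-\beta}\psi\in\mathcal F$. By Lemma 2.5 the minimax risk is $\gtrsim r^{-\beta}$.

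For the upper bound, take $\epsilon,C$ from Lemma 2.4. Let $r$ be the largest integer with $\exp\{Cr^{\alpha^*}+2r\}\le n^{\mu/2}$. Let $j$ be the largest integer with $2^j\cdot4\pi/3\le\epsilon r$. Since $\alpha^*\ge1$, we have $2^j\sim r\sim(\ln n)^{1/\alpha^*}$.

Suppose $\|\nu\|\le1$ and $N_n(\nu)\le1$, and put $S(t)=(\sum_{l\le n}|D_\nu(t,s_l)|^2)^{1/2}$. By (2.4), $\int_{-\pi}^\pi S\le2\pi$. The functions $D_\nu(t,\cdot)$ are uniformly Lipschitz on $[s_-,s_+]$, so (S) gives

$$\sup_{[s_-,s_+]}|D_\nu(t,\cdot)|\lesssim n^{-\mu/2}S(t)+n^{-\mu}.$$

For $|t_k|\le\epsilon r$ we have $|u(t_k)|\gtrsim\rho/r$, where $\rho=\operatorname{dist}(t,\pi\mathbb Z)$. Lemma 2.4 therefore yields

$$|\nu^{\rm ft}(t_k)|\lesssim r\rho^{-3}e^{-2r}(1+S(t)).$$

Use this bound when $\rho\ge e^{-r/2}$, and $|\nu^{\rm ft}|\le1$ otherwise. It follows that

$$\int_{-\epsilon r}^{\epsilon r}|\nu^{\rm ft}(\xi)|\,d\xi\lesssim r^2e^{-r/2}.$$

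The transform $\varphi_{jk}^{\rm ft}$ is supported in $[-\epsilon r,\epsilon r]$ and is $O(2^{-j/2})$. So Lemma 2.2 gives $\omega_n(\varphi_{jk})\lesssim2^{-j/2}r^2e^{-r/2}$. Together with Lemma 2.1,

$$\sup_{f_X\in\mathcal F}E\|\hat f_{n,j}-f_X\|_p\lesssim2^{j^2}r^2e^{-r/2}+2^{-j\beta}\lesssim r^{-\beta}.\qquad\square$$

**Remark 3.1.** Suppose $\sigma_l\to\infty$. Then the hypothesis $w_n\to\infty$ used in [4] implies (1.3). For the errors (1.2), the conclusion of [4] is therefore attainable from rounded data, on any fixed grid and without a tail condition. Conversely, the two densities in Theorem 3.1(b) satisfy both tail conditions of [4]. Imposing those conditions does not weaken (1.4).

**Remark 3.2.** The equality in (1.2) cannot be replaced by the lower bound assumed in [4]. If $\inf\sigma_l>0$, that bound is satisfied by identically distributed stable errors of scale $\inf\sigma_l$. For these errors, Theorem 3.1(b) rules out consistency.

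## 4. Conclusion

For symmetric stable errors with known scales, condition (1.4) marks exactly how far mean $L^p$ consistency extends to data on a fixed grid. Heteroscedasticity is necessary, because the variation of the scales separates the frequencies that rounding merges.

Under (S), the classical rate over $\mathcal F$ remains attainable for $1\le\alpha\le2$, which includes the normal and Cauchy errors. For $\alpha<1$, the optimal rate is the slower $(\ln n)^{-\beta/(2-\alpha)}$. Among the errors (1.2), Cauchy noise thus allows the fastest rate from rounded data.
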